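# A Short Proof of a General Convergence Result for Particle Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hu, Schön and Ljung gave an $L^p$ error bound, $p\ge 2$, for a particle filter that redraws its particles until their average likelihood reaches a threshold. The time and the measurements are fixed, the likelihoods $\rho$ are bounded, and the thresholds lie below the predictive likelihoods. The test function $\phi$ may be unbounded, provided that $\rho|\phi|^p$ is bounded. We give a short, self-contained proof, valid for every number of particles. The induction hypothesis is applied only to bounded functions, and one pathwise inequality replaces the analysis of the redrawn particles. A redrawing loop that never ends, which the assumptions allow, is assigned a default output.

## I. INTRODUCTION

This note gives a simpler proof of the convergence theorem of Hu, Schön and Ljung [1, Theorem 3.1]. The theorem concerns a hidden state $x_t$ that is observed through measurements $y_t$,

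$$x_{t+1}=F_t(x_t,v_t),\qquad y_t=H_t(x_t,e_t),\tag{1}$$

where $v_t$ and $e_t$ are noise variables. Under conditions H0–H2 of Section III, it states that a certain filter with $N$ particles approximates $E(\phi(x_t)\mid y_{1:t})$ with an $L^p$ error of order $N^{-1/2}$, even for unbounded $\phi$. The filter is a variant of that of Gordon *et al.* [2], in which the predicted particles are redrawn whenever their average likelihood is too small.

For bounded functions and the standard filter, such bounds are classical; see [3], [4] and [5, Proposition 2.1(a)]. For unbounded functions and the filter with redrawing, the case $p=4$ was treated in [6] and extended to other importance distributions in [7]. Results for unbounded functions without redrawing include almost sure convergence [5] and, under Lyapunov conditions, time-uniform $L^p$ bounds [8]. They do not cover the filter of [1], whose accepted particles need not be conditionally independent.

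The only earlier proof of the full theorem that we know of is the one in [1]. It propagates both an error bound and a moment bound for unbounded functions, and compares the laws of the particles before and after redrawing. It uses five lemmas, including a Rosenthal-type inequality proved elsewhere, and a proposition on the acceptance probability. The proof below propagates one bound and uses one classical lemma, which we also prove. It rests on two observations.

1. *The law of the redrawn particles is not needed.* The first draw is rejected only if its average likelihood is wrong by a fixed amount. The indicator of rejection is therefore at most a constant times an error that the induction already controls.
2. *No moments need to be propagated.* Before the last resampling, $\phi$ enters only through the bounded function $\rho\phi$. In that resampling, the threshold bounds the required moment deterministically.

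Several ingredients are borrowed. The division of the induction into steps follows [4] and [1], and the update step of [1] already uses the threshold together with the boundedness of $\rho\phi$. Centering the test function is standard in importance sampling [9]. Del Moral, Doucet and Jasra [10] compare a threshold-driven algorithm with a simpler one outside a rare event. Akyildiz and Míguez [11] insert a perturbation of the predicted particles into the usual induction. Our contribution is to reduce the theorem of [1] to the pathwise estimates (12)–(14) below.

Section II fixes the model and the algorithm, Section III contains the theorem and its proof, and Section IV concludes. The lemma is in the Appendix.

## II. BACKGROUND

We largely keep the notation of [1]. The measurements are fixed, so $P$ and $E$ refer to the particles alone from now on. All functions are Borel measurable. We write $\|f\|=\sup_x|f(x)|$ for a function and $\|\xi\|_p=(E|\xi|^p)^{1/p}$ for a random variable.

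### A. Models and Optimal Filters

The state is a Markov chain on $\mathbb R^{n_x}$ with initial law $\pi_{0|0}=\pi_0$ and transition kernel $K$. The likelihood of the measurement $y_t$ is $\rho_t(x)=\rho(y_t|x)$. Put

$$(\nu,f)=\int f\,d\nu,\qquad Kf(x)=\int f(x')K(dx'|x).$$

The optimal filter is given by

$$(\pi_{t|t-1},f)=(\pi_{t-1|t-1},Kf),\tag{2a}$$

$$(\pi_{t|t},f)=\frac{(\pi_{t|t-1},\rho_tf)}{z_t},\qquad z_t=(\pi_{t|t-1},\rho_t).\tag{2b}$$

### B. Particle Filters

Fix thresholds $\gamma_t>0$ and weights $\alpha^i_j$ with

$$\alpha_j^i\ge0,\qquad \sum_{j=1}^N\alpha_j^i=1,\qquad \sum_{i=1}^N\alpha_j^i=1.\tag{3}$$

In each sampling step below, the $N$ draws are independent given the past.

**Algorithm 1: Particle filter of [1]**

1. Draw $x_0^1,\dots,x_0^N$ from $\pi_0$, and set $t=1$.
2. For each $i$, draw a candidate from $\sum_j\alpha_j^iK(\cdot\,|x_{t-1}^j)$.
3. If the average of $\rho_t$ over the candidates is below $\gamma_t$, discard them all and go back to step 2.
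4. Call the accepted candidates $\tilde x_t^i$. Let $\tilde\pi_{t|t}^N$ be the probability measure proportional to $\sum_i\rho_t(\tilde x_t^i)\delta_{\tilde x_t^i}$.
5. Draw $x_t^1,\dots,x_t^N$ from $\tilde\pi^N_{t|t}$.
6. Increase $t$ by one and go to step 2.

If the loop in steps 2–3 never ends, we define every $\tilde x_t^i$ to be a fixed point at which $\rho_t\ge\gamma_t$. Such a point exists under H0 below. This convention only serves to define the output on every run (see Remark 3.3). In particular, our bounds remain true if the expectations are restricted to the runs that terminate.

Let $\bar\pi^N_{t|t-1}$ be the empirical measure of the **first** set of candidates at time $t$, whether accepted or not. Let $\tilde\pi^N_{t|t-1}$ and $\pi^N_{t|t}$ be the empirical measures of $\{\tilde x_t^i\}$ and $\{x_t^i\}$. With $\mathcal F_{t-1}=\sigma(x_{t-1}^1,\dots,x_{t-1}^N)$, condition (3) gives, for bounded $f$,

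$$E\big[(\bar\pi^N_{t|t-1},f)\mid\mathcal F_{t-1}\big]=\frac1N\sum_{i,j}\alpha_j^iKf(x_{t-1}^j)=(\pi^N_{t-1|t-1},Kf).\tag{4}$$

Let $R_t=\{(\bar\pi^N_{t|t-1},\rho_t)<\gamma_t\}$ be the event that the first set is rejected. We use only two facts about the loop:

$$(\tilde\pi^N_{t|t-1},\rho_t)\ge\gamma_t\ \text{ always},\qquad \tilde\pi^N_{t|t-1}=\bar\pi^N_{t|t-1}\ \text{ outside }R_t.\tag{5}$$

In this notation, step 4 reads

$$(\tilde\pi^N_{t|t},f)=\frac{(\tilde\pi^N_{t|t-1},\rho_tf)}{(\tilde\pi^N_{t|t-1},\rho_t)}.\tag{6}$$

## III. GENERAL CONVERGENCE RESULT

Fix a time $t\ge0$ and a real number $p\ge2$. The conditions are as follows.

**H0.** $0<\gamma_s<z_s$ for $s=1,\dots,t$.

**H1.** $\|\rho_s\|<\infty$ for $s=1,\dots,t$.

**H2.** $\|\rho_s|\phi|^p\|<\infty$ for $s=1,\dots,t$. When $t=0$, we require $(\pi_0,|\phi|^p)<\infty$ instead.

*Remark 3.1:* In [1], H1 is taken to mean that both the likelihood and the transition density are bounded. We do not need a transition density.

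Set $\kappa_0=1$ and $M_0(\phi)=(\pi_0,|\phi|^p)^{1/p}$. For $t\ge1$, set

$$\kappa_t=\frac{\|\rho_t\|}{\gamma_t},\qquad M_t(\phi)=\left(\frac{\|\rho_t|\phi|^p\|}{\gamma_t}\right)^{1/p}.\tag{7}$$

Condition H2 makes $M_t(\phi)$ finite. Since $\gamma_t<z_t\le\|\rho_t\|$, we have $\kappa_t\ge1$, and hence $M_t(f)\le\kappa_t\|f\|$ for bounded $f$.

**Theorem 3.1:** Assume H0 and H1, and let $p\ge2$. There is a constant $c_t$, independent of $N$ and $\phi$, such that

$$\big\|(\pi^N_{t|t}-\pi_{t|t},\phi)\big\|_p\le\frac{c_tM_t(\phi)}{\sqrt N}\tag{8}$$

for all $N\ge1$ and all $\phi$ with $M_t(\phi)<\infty$. In particular, under H0–H2 there is a constant $C_{t|t}$, independent of $N$, such that for all $N\ge1$ and $1\le r\le2$,

$$E\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^p\le C_{t|t}\frac{\|\phi\|_{t,p}^p}{N^{p-p/r}},\tag{9}$$

where $\|\phi\|_{t,p}=\max\{1,\ (\pi_{s|s},|\phi|^p)^{1/p},\ s=0,\dots,t\}$.

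*Proof.* Since $\|\phi\|_{t,p}\ge1$ and $p-p/r\le p/2$, the bound (8) gives (9) with $C_{t|t}=c_t^pM_t(\phi)^p$. We prove (8) by induction on $t$. Let $b_p$ be the constant of Lemma A.1.

**1: Initialization.** For $t=0$, Lemma A.1 gives (8) with $c_0=b_p$.

**2: Prediction.** Let $t\ge1$ and assume (8) at time $t-1$. For bounded $f$, let $\Delta(f)=(\bar\pi^N_{t|t-1}-\pi_{t|t-1},f)$ be the error of the first set of candidates. By (2a),

$$\Delta(f)=\Big[(\bar\pi^N_{t|t-1},f)-(\pi^N_{t-1|t-1},Kf)\Big]+(\pi^N_{t-1|t-1}-\pi_{t-1|t-1},Kf).\tag{10}$$

These candidates are independent given $\mathcal F_{t-1}$, so by (4), Lemma A.1 applies to the bracket. The induction hypothesis applies to the last term, because $\|Kf\|\le\|f\|$. Hence

$$\|\Delta(f)\|_p\le\frac{a_t\|f\|}{\sqrt N},\qquad a_t=b_p+c_{t-1}\kappa_{t-1}.\tag{11}$$

**3: Update.** Write $M=M_t(\phi)$. The denominators in (2b) and (6) are at least $\gamma_t$, so

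$$(\pi_{t|t},|\phi|^p)\le M^p,\qquad(\tilde\pi^N_{t|t},|\phi|^p)\le M^p.\tag{12}$$

Put $g=\rho_t\cdot\big(\phi-(\pi_{t|t},\phi)\big)$. Then $(\pi_{t|t-1},g)=0$ by (2b). Moreover $\|g\|\le2\|\rho_t\|M$, because $|(\pi_{t|t},\phi)|\le M$ and

$$|\rho_t\phi|^p\le\|\rho_t\|^{p-1}\gamma_tM^p\le\|\rho_t\|^pM^p.$$

By (5) and (6),

$$\gamma_t\big|(\tilde\pi^N_{t|t}-\pi_{t|t},\phi)\big|\le\big|(\tilde\pi^N_{t|t-1},g)\big|\le|\Delta(g)|+\|g\|\,1_{R_t}.\tag{13}$$

Indeed, the middle term equals $|\Delta(g)|$ outside $R_t$ and never exceeds $\|g\|$. On $R_t$ we have $\Delta(\rho_t)<\gamma_t-z_t<0$, so

$$1_{R_t}\le\frac{|\Delta(\rho_t)|}{z_t-\gamma_t}.\tag{14}$$

Insert (14) into (13), and apply (11) to $g$ and to $\rho_t$. This gives

$$\big\|(\tilde\pi^N_{t|t}-\pi_{t|t},\phi)\big\|_p\le\frac{\tilde c_tM}{\sqrt N},\qquad\tilde c_t=2\kappa_ta_t\left(1+\frac{\|\rho_t\|}{z_t-\gamma_t}\right).\tag{15}$$

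**4: Resampling.** Given $\{\tilde x_t^i\}$, the particles $x_t^i$ are independent with law $\tilde\pi^N_{t|t}$. By Lemma A.1 and (12),

$$\big\|(\pi^N_{t|t}-\tilde\pi^N_{t|t},\phi)\big\|_p\le\frac{b_p}{\sqrt N}\Big(E(\tilde\pi^N_{t|t},|\phi|^p)\Big)^{1/p}\le\frac{b_pM}{\sqrt N}.\tag{16}$$

Adding (15) and (16) proves (8) with $c_t=\tilde c_t+b_p$. $\square$

*Remark 3.2:* Statement (9) is [1, Theorem 3.1] without the restriction to large $N$. The constant $C_{t|t}$ depends on $\phi$, as it does in [1], where $\|\rho\phi\|$ enters the constant in equation (33). Proposition 3.2 below removes this dependence for large $N$.

The rest of the section records consequences of the proof. The first is the almost sure convergence stated in [1, Theorem 3.2].

**Theorem 3.2:** If H0–H2 hold with $p>2$, then $(\pi^N_{t|t},\phi)\to(\pi_{t|t},\phi)$ almost surely as $N\to\infty$.

*Proof.* By (8), the series $\sum_N|(\pi^N_{t|t}-\pi_{t|t},\phi)|^p$ has finite expectation. Its terms therefore tend to zero almost surely. $\square$

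The next result shows that redrawing is rare.

**Proposition 3.1:** Under H0 and H1, $P(R_1\cup\dots\cup R_t)=O(N^{-q/2})$ for every $q\ge2$. The same bound therefore holds for the probability of an endless loop by time $t$.

*Proof.* Conditions H0 and H1 do not involve $p$, so (11) holds with $q$ in place of $p$. Take $q$th moments in (14) at each of the times $1,\dots,t$. $\square$

*Remark 3.3:* An endless loop can have positive probability for every $N$. Let $x_0$ be uniform on $[0,2]$, and let $x_1=x_0+v_0$ and $y_1=x_1+e_1$, with independent noises uniform on $[0,1]$. For $y_1=1$ we have $\rho_1=1_{[0,1]}$ and $z_1=1/4$. All the conditions of [1] then hold with $\gamma_1=1/8$ and $\phi(x)=x$. With probability $2^{-N}$, all initial particles exceed $1$, and every candidate then has likelihood zero. Thus the almost sure termination asserted in [1, Proposition 3.1] can fail, and some convention is needed to define the estimate. Our proof works for any convention that respects (5).

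Finally, the same estimates give a constant that does not depend on the test function.

**Proposition 3.2:** Assume H0 and H1, and let $p\ge2$. Put $d_0=b_p$ and $d_t=b_p+2\kappa_t(b_p+d_{t-1})$. If $M_t(\phi)<\infty$, then

$$\limsup_{N\to\infty}\sqrt N\,\big\|(\pi^N_{t|t}-\pi_{t|t},\phi)\big\|_p\le d_t\,(\pi_{t|t},|\phi|^p)^{1/p}.\tag{17}$$

Hence (9) holds with $C_{t|t}=(d_t+1)^p$ for all $N\ge N_0$, where $N_0$ may depend on $\phi$.

*Proof.* Write $\ell(\xi)=\limsup_N\sqrt N\|\xi\|_p$ and $m=(\pi_{t|t},|\phi|^p)^{1/p}$. We use induction, the case $t=0$ being Lemma A.1. For $t\ge1$, the function $g$ of the update step satisfies

$$(\pi_{t|t-1},|g|^p)\le\|\rho_t\|^{p-1}z_t\,\big(\pi_{t|t},|\phi-(\pi_{t|t},\phi)|^p\big)\le(2\|\rho_t\|m)^p.$$

Take $f=g$ in (10). For the bracket, the average moment in Lemma A.1 is $E(\pi^N_{t-1|t-1},K|g|^p)$, which tends to $(\pi_{t|t-1},|g|^p)$ by Theorem 3.1. For the last term, use (17) at time $t-1$ and $|Kg|^p\le K|g|^p$. Together these give

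$$\ell(\Delta(g))\le2\|\rho_t\|(b_p+d_{t-1})m.$$

Proposition 3.1 with $q=2p$ gives $\ell(1_{R_t})=0$. By (13), the update error therefore contributes at most $2\kappa_t(b_p+d_{t-1})m$ to the left side of (17).

The derivation of (13), with $g$ bounded, requires only that $\rho_t\phi$ be bounded. It thus applies with $|\phi|^p$ in place of $\phi$. Combined with (11) and (14), it shows that $E(\tilde\pi^N_{t|t},|\phi|^p)\to m^p$. By the first inequality in (16), resampling then contributes at most $b_pm$. $\square$

## IV. CONCLUSION

Under H0–H2, the $L^p$ bound of [1] follows from the usual induction for bounded functions and the pathwise estimates (12)–(14). The argument gives explicit constants for every $N$. It uses the loop only through (5), so it also covers any other rule for replacing a rejected set of candidates by one that meets the threshold.

## APPENDIX

The following lemma is a standard form of the Marcinkiewicz–Zygmund inequality [12]. The proof, by symmetrization with Gaussian multipliers, is also classical; see [13] for the technique.

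**Lemma A.1:** Let $p\ge2$, and let $\xi_1,\dots,\xi_N\in L^p$ be conditionally independent given a $\sigma$-algebra $\mathcal G$. Then

$$\bigg\|\frac1N\sum_{i=1}^N\big(\xi_i-E(\xi_i\mid\mathcal G)\big)\bigg\|_p\le\frac{b_p}{\sqrt N}\bigg(\frac1N\sum_{i=1}^NE|\xi_i|^p\bigg)^{1/p},\tag{18}$$

where $b_p=2\|\zeta\|_p/\|\zeta\|_1$ for a standard normal variable $\zeta$.

*Proof.* It suffices to treat trivial $\mathcal G$. The general case follows by applying the $p$th power of (18) under the conditional law and taking expectations.

Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and put $\eta_i=\xi_i-\xi_i'$. Let $\zeta_1,\dots,\zeta_N$ be standard normal variables, independent of each other and of both sequences. The conditional mean of $\sum_i|\zeta_i|\eta_i$ given $(\xi_i)$ is $\|\zeta\|_1\sum_i(\xi_i-E\xi_i)$.

Since the $\eta_i$ are independent and symmetric, $\sum_i|\zeta_i|\eta_i$ has the same law as $\sum_i\zeta_i\eta_i$. Given $(\eta_i)$, the latter sum is centered normal with variance $\sum_i\eta_i^2$. Jensen's inequality, used twice, now gives

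$$\|\zeta\|_1^p\,E\Big|\sum_i(\xi_i-E\xi_i)\Big|^p\le\|\zeta\|_p^p\,E\Big(\sum_i\eta_i^2\Big)^{p/2}\le\|\zeta\|_p^p\,N^{p/2-1}\sum_iE|\eta_i|^p.$$

Since $\|\eta_i\|_p\le2\|\xi_i\|_p$, this proves (18). $\square$
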